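# A monotonicity trick with continuous gauges for non-differentiable functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study families of functionals that depend on a real parameter and have a minimax geometry for each of its values. The functionals are sums of a locally Lipschitz term and a convex lower semicontinuous term on a Banach space or, more generally, lower semicontinuous functions on a complete metric space satisfying the usual epigraph condition. The theorems of Jeanjean–Toland and Candito–Livrea–Motreanu require the norm to be bounded along sequences whose difference quotients in the parameter are controlled. We replace the norm by an arbitrary continuous function $\beta$. Under two one-sided conditions on the dependence on the parameter, both satisfied by non-increasing families, almost every functional of the family has a Palais–Smale sequence at the minimax level which is bounded or along which $\beta$ is bounded above. Thus $\beta$ has to control the norm only on Palais–Smale sequences. We also remove reflexivity and the interiority assumption from the theorem of Candito, Livrea and Motreanu, and show that the exceptional parameters may include any given null set.

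*Keywords:* Critical points; Non-smooth functions; Bounded Palais–Smale sequences; Mountain pass geometry; Weak slope; Deformation.

## 1. Introduction

The mountain pass geometry of Ambrosetti and Rabinowitz [1] produces a Palais–Smale sequence but gives no bound on it. Struwe [2] discovered that a monotone dependence on a parameter $\lambda$ can supply such a bound for almost every $\lambda$. Jeanjean [3] turned this idea into an abstract theorem for $C^1$ families $A-\lambda B$, with $B\ge0$ and either $A$ or $B$ coercive. Jeanjean and Toland [4] then used a theorem of Denjoy to dispense with linearity and monotonicity. See also Rabier [5] and, for infima, Schechter and Zou [6].

Three non-smooth versions are closest to the present work. Candito, Livrea and Motreanu [7] treat $\Phi(x,\lambda)+\psi(x)$ on a reflexive space, with $\Phi(\cdot,\lambda)$ locally Lipschitz and $\psi$ convex. They assume that a bounded portion of a strip around the minimax level lies in the interior of the domain of $\psi$, which excludes constraints such as $u\ge0$ in $H^1_0$. Squassina [8] treats continuous functionals under the hypothesis of [4]. Byeon, Ikoma, Malchiodi and Mari [9] treat $\lambda\Psi-\Phi$, with $\Phi$ of class $C^1$ and $\Psi$ convex, lower semicontinuous and coercive.

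In [3,4,7–9], bounds on the functional and on its difference quotient in $\lambda$ must control the norm at all points, whether or not they are almost critical. Palais–Smale sequences along which only a part of the functional is bounded have been considered in the smooth case. Guida and Rolando [10] obtain them by a scaling argument, assuming that each sublevel of that part has positive distance from the complement of every higher sublevel. Borthwick, Chang, Jeanjean and Soave [11] state a result of this kind for families $A-\lambda B$, $B\ge 0$, under a spherical constraint.

Our purpose is to replace the norm, in the general non-monotone scheme of [4,7], by an arbitrary continuous function $\beta(x,\lambda)$, which we call a *gauge*. The model case is

**(H₀)** $X$ is a Banach space, $\Lambda$ is a real interval, and $f(x,\lambda)=\Phi(x,\lambda)+\psi(x,\lambda)$, where, for each $\lambda\in\Lambda$, $\Phi(\cdot,\lambda)$ is locally Lipschitz and $\psi(\cdot,\lambda)$ is convex, proper and lower semicontinuous.

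Our main result is Theorem 3.6. It assumes a minimax geometry, that the difference quotients in $\lambda$ control $\beta$, and two one-sided conditions which hold whenever $f(x,\cdot)$ is non-increasing. For almost every $\lambda$, it gives a Palais–Smale sequence at the minimax level $c_\lambda$ which is bounded or satisfies an explicit bound on $\beta$. In particular, if $f$ has the minimax geometry and decreases in $\lambda$ at a rate at least $\beta\ge0$, then for almost every $\lambda$ some Palais–Smale sequence at level $c_\lambda$ satisfies
$$\limsup_{n\to\infty}\beta(x_n,\lambda)\le-\frac{dc_\lambda}{d\lambda}$$
(Corollary 3.7). No coercivity or uniform continuity of $\beta$ is required. To our knowledge, Theorem 3.6 is new also for $C^1$ functionals.

The classical proof deforms a path at one fixed value of $\lambda$. Such a deformation keeps bounded sets bounded, but it may leave any given sublevel of a merely continuous gauge. We instead deform the path *while the parameter moves* through the set of bad values, and obtain a contradiction at a density point of the closure of that set (Proposition 3.5).

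Section 2 contains the deformation lemma. Section 3 contains the main result, its version at a fixed parameter when the gauge is the norm (Theorem 3.4, which already includes the theorems of [7]), and three examples. Section 4 shows that, for infima, a slightly stronger control of a gauge independent of $\lambda$ makes the one-sided conditions unnecessary.

## 2. A deformation result

Let $(X,d)$ be a complete metric space. We fix $o\in X$ and write $\|x\|:=d(x,o)$; in a Banach space, $o=0$. Products carry the maximum distance.

Let $g:X\to\mathbf R\cup\{+\infty\}$ be lower semicontinuous, $(x,\xi)\in\operatorname{epi}g$ and $\sigma\ge0$. We say that $g$ *descends at rate $\sigma$ at $(x,\xi)$* if there are $\rho>0$ and a continuous map $H:(\operatorname{epi}g\cap B_\rho(x,\xi))\times[0,\rho]\to X$ such that
$$d(H(w,\zeta,s),w)\le s,\qquad g(H(w,\zeta,s))\le\zeta-\sigma s.\tag{1}$$
If $g(x)<+\infty$, the *weak slope* $|dg|(x)$ is the supremum of the rates at which $g$ descends at $(x,g(x))$. This is the notion of Degiovanni and Marzocchi [12], in the form given in [13]. A *Palais–Smale sequence at level $c$* is a sequence with $g(x_n)\to c$ and $|dg|(x_n)\to0$.

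We denote by $\mathcal F(X)$ the class of lower semicontinuous functions that descend at every rate at each $(x,\xi)$ with $\xi>g(x)$. This is the customary epigraph condition of that theory. Continuous real functions belong to $\mathcal F(X)$: take $H(w,\zeta,s)=w$ and $\rho$ small.

For $\Phi$ locally Lipschitz on a Banach space, put
$$\Phi^0(x;z):=\limsup_{w\to x,\ u\to0^+}\frac{\Phi(w+uz)-\Phi(w)}{u}.$$
The next fact is essentially known (cf. [12–14]); we include the proof.

**Lemma 2.1.** *Let $X$ be a Banach space and $g=\Phi+\psi$, with $\Phi$ locally Lipschitz and $\psi$ convex, proper and lower semicontinuous. Then $g\in\mathcal F(X)$. If $g(x)$ and $|dg|(x)$ are finite, then*
$$\Phi^0(x;v-x)+\psi(v)-\psi(x)\ge-|dg|(x)\,\|v-x\|\qquad\forall v\in X.\tag{2}$$

**Proof.** Let $(x,\xi)\in\operatorname{epi}g$, and suppose that for some $v\in X$
$$\Phi(x)+\Phi^0(x;v-x)+\psi(v)+\sigma\|v-x\|<\xi.\tag{3}$$
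Choose $l>\|v-x\|$ such that (3) holds with $l$ in place of $\|v-x\|$. Set $H(w,\zeta,s)=w+u(v-w)$, where $u=s/l$. For $g(w)\le\zeta$ and $0<u\le1$, convexity gives
$$g(H(w,\zeta,s))\le(1-u)\zeta+u\Big[\Phi(w)+\frac{\Phi(w+u(v-w))-\Phi(w)}u+\psi(v)\Big].$$
Since $\Phi$ is Lipschitz near $x$, the upper limit of the bracket as $w\to x$, $u\to0^+$ is $\Phi(x)+\Phi^0(x;v-x)+\psi(v)$. So, for $(w,\zeta,s)$ near $(x,\xi,0)$, the bracket is at most $\zeta-\sigma l$ and $\|v-w\|\le l$. Thus (1) holds.

If $\xi>g(x)$, then (3) holds with $v=x$ and any $\sigma$. Hence $g\in\mathcal F(X)$. If $\xi=g(x)$ and $\sigma>|dg|(x)$, then (3) fails for every $v$, which gives (2). $\square$

In particular, our Palais–Smale sequences are Palais–Smale sequences in the sense of [7,9], and in the classical sense for $C^1$ functionals.

The following lemma is a variant of Corvellec's quantitative deformation theorem [15], with a level and a displacement that vary along the path.

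**Lemma 2.2.** *Let $g\in\mathcal F(X)$, $\sigma>0$, let $Q$ be a compact metric space and let $T\subseteq Q$ be closed. Let $\gamma:Q\to X$, $\zeta:Q\to\mathbf R$ and $\tau:Q\to[0,+\infty[$ be continuous, with $\tau=0$ outside $T$ and $g\circ\gamma\le\zeta$ on $T$. Assume that $|dg|(x)>\sigma$ whenever, for some $t\in T$,*
$$d(x,\gamma(t))\le\tau(t),\qquad\zeta(t)-\sigma\tau(t)\le g(x)\le\zeta(t).$$
*Then there is $\eta\in C(Q,X)$ such that $d(\eta(t),\gamma(t))\le\tau(t)$ on $Q$ and $g\circ\eta\le\zeta-\sigma\tau$ on $T$.*

**Proof.** We may assume $T\ne\emptyset$. Let $Z$ be the set of pairs $(\eta,s)\in C(T,X)\times[0,1]$ such that
$$d(\eta(t),\gamma(t))\le s\tau(t),\qquad g(\eta(t))\le\zeta(t)-s\sigma\tau(t)\qquad\forall t\in T.$$
Put $\tau^*=1+\max\tau$ and give $Z$ the distance $\max\{|s-s'|,\ d_\infty(\eta,\eta')/\tau^*\}$, where $d_\infty$ is the uniform distance. The set $Z$ contains $(\gamma|_T,0)$, and it is complete because $g$ is lower semicontinuous. Ekeland's principle [16] yields $(\eta,s)\in Z$ with
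$$s'-s\le\tfrac12\operatorname{dist}((\eta',s'),(\eta,s))\qquad\forall(\eta',s')\in Z.\tag{4}$$

Suppose $s<1$ and put $\xi=\zeta-s\sigma\tau$. For every $t\in T$, the function $g$ descends at rate $\sigma$ at $z(t):=(\eta(t),\xi(t))$. This follows from the slope assumption if $g(\eta(t))=\xi(t)$, and from $g\in\mathcal F(X)$ otherwise. By compactness there are $t_1,\dots,t_p\in T$, with radii $\rho_i$ and maps $H_i$ as in (1), such that the sets $V_i=z^{-1}(B_{\rho_i/2}(z(t_i)))$ cover $T$. Take a partition of unity $\{\vartheta_i\}$ on $T$ with $\operatorname{supp}\vartheta_i\subseteq V_i$, and a number $u\in\,]0,1-s]$ with $u(1+\sigma)\tau^*<\min_i\rho_i/2$.

Starting from $(\eta_0,\xi_0)=(\eta,\xi)$, define $\xi_i=\xi_{i-1}-\sigma u\tau\vartheta_i$ and
$$\eta_i(t)=\begin{cases}H_i\big(\eta_{i-1}(t),\xi_{i-1}(t),u\tau(t)\vartheta_i(t)\big)&\text{if }t\in V_i,\\ \eta_{i-1}(t)&\text{otherwise.}\end{cases}$$
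By induction, (1) and the choice of $u$ show that $\eta_i$ is well defined and continuous, that $g\circ\eta_i\le\xi_i$, and that $d(\eta_i(t),\eta(t))\le u\tau(t)\sum_{j\le i}\vartheta_j(t)$. Hence $(\eta_p,s+u)$ belongs to $Z$ and has distance $u$ from $(\eta,s)$. This contradicts (4).

Therefore $s=1$. Since $\tau$ vanishes on the closure of $Q\setminus T$, setting $\eta=\gamma$ outside $T$ gives the required continuous map. $\square$

## 3. Main result for functionals in a minimax setting

Let $\Lambda$ be a real interval and $f:X\times\Lambda\to\mathbf R\cup\{+\infty\}$. Write $f_\lambda=f(\cdot,\lambda)$. Let $Q$ be the closed unit ball of $\mathbf R^m$, $m\ge0$, and let $\Gamma_0\subseteq C(\partial Q,X)$. Set
$$\Gamma:=\{\gamma\in C(Q,X):\gamma|_{\partial Q}\in\Gamma_0\},\qquad c_\lambda:=\inf_{\gamma\in\Gamma}\sup_Qf_\lambda\circ\gamma,\qquad a_\lambda:=\sup_{\gamma_0\in\Gamma_0}\sup_{\partial Q}f_\lambda\circ\gamma_0 ,$$
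with $\sup\emptyset=-\infty$. The mountain pass level corresponds to $m=1$. For $m=0$ we take $\Gamma=X$, so that $c_\lambda=\inf f_\lambda$. Throughout this section we assume:

**(H)** $f_\lambda\in\mathcal F(X)$ for every $\lambda\in\Lambda$;

**(G)** $a_\lambda<c_\lambda<+\infty$ for every $\lambda\in\Lambda$.

By Lemma 2.1, (H₀) implies (H). No measurability in $\lambda$ is assumed.

We call $\gamma\in\Gamma$ *collared* if $\gamma(t)=\gamma(t/|t|)$ for $|t|\ge1/3$. In that case $f_\lambda(\gamma(t))\le a_\lambda$ for all such $t$ and all $\lambda$. Composition with $t\mapsto t/\max\{|t|,1/3\}$ turns any element of $\Gamma$ into a collared one with the same image.

As in [4,7], for $\lambda\in\Lambda$ with $\lambda>\inf\Lambda$ put
$$M(\lambda):=\liminf_{\mu\to\lambda^-}\frac{c_\mu-c_\lambda}{\lambda-\mu},\qquad D:=\{\lambda:M(\lambda)<+\infty\}.$$

**Lemma 3.1** ([4,7]). *The set $\Lambda\setminus D$ is null.*

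**Proof.** By the Denjoy–Young–Saks theorem [17, Chapter IX], an arbitrary real function on an interval has an infinite left derivative only on a null set. $\square$

Let $\lambda\in D$. Given pairs $(x_n,\lambda_n)\in X\times\Lambda$ with $\lambda_n<\lambda$ and $f(x_n,\lambda_n)<+\infty$, write
$$q_n:=\frac{f(x_n,\lambda_n)-f(x_n,\lambda)}{\lambda-\lambda_n}\in[-\infty,+\infty[.\tag{5}$$
We call $\{(x_n,\lambda_n)\}$ a *test sequence at $\lambda$* if $\lambda_n\to\lambda$ and
$$\limsup_nf(x_n,\lambda_n)\le c_\lambda\le\liminf_nf(x_n,\lambda),\qquad\limsup_nq_n\le M(\lambda).$$
Fix a continuous function $\beta:X\times\Lambda\to\mathbf R$ and define
$$k(\lambda):=\sup\ \limsup_n\ \min_{\nu\in[\lambda_n,\lambda]}\beta(x_n,\nu),$$
the supremum being over all test sequences at $\lambda$. We consider the following conditions at $\lambda$.

**(T₁)** Along every test sequence, $\min_{\nu\in[\lambda_n,\lambda]}\beta(x_n,\nu)$ is bounded above.

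**(T₂)** Every test sequence with $\{x_n\}$ bounded satisfies $\liminf_n[f(x_n,\lambda)-f(x_n,\lambda_n)]\le0$.

**(T₃)** No test sequence satisfies both $\|x_n\|\to+\infty$ and $q_n\to-\infty$.

We also use a stronger form of the last condition.

**(T₃′)** No test sequence satisfies $q_n\to-\infty$.

If $f(x,\cdot)$ is non-increasing for each $x$, then $q_n\ge0$, so (T₂) and (T₃′) hold. If $\beta(x,\lambda)=\|x\|$, then (T₁) implies (T₃).

For $\delta>0$, let $P_\delta(\lambda)$ be the set of pairs $(x,\mu)\in X\times\Lambda$ such that
$$\lambda-\delta<\mu<\lambda,\qquad f_\mu(x)\le c_\lambda+\delta,\qquad f_\lambda(x)\ge c_\lambda-\delta.$$

**Proposition 3.2.** *Let $\lambda\in D$.*

(a) *Under (T₁), $k(\lambda)<+\infty$. For each real $k>k(\lambda)$ there are a real $K>M(\lambda)$ and $\delta>0$ such that $f_\lambda(x)\le f_\mu(x)-K(\lambda-\mu)$ whenever $(x,\mu)\in P_\delta(\lambda)$ and $\beta(x,\cdot)\ge k$ on $[\mu,\lambda]$.*

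(b) *Under (T₂), for all $R,\theta>0$ there is $\delta>0$ such that $f_\lambda(x)\le c_\lambda+\theta$ whenever $\|x\|\le R$, $\mu\in\Lambda\cap\,]\lambda-\delta,\lambda[$ and $f_\mu(x)\le c_\lambda+\delta$.*

(c) *Under (T₃), there are $R,L,\delta>0$ such that $f_\lambda(x)\le f_\mu(x)+L(\lambda-\mu)$ whenever $(x,\mu)\in P_\delta(\lambda)$ and $\|x\|\ge R$. Under (T₃′), the restriction $\|x\|\ge R$ can be omitted.*

**Proof.** A sequence with $(x_n,\lambda_n)\in P_{1/n}(\lambda)$ is a test sequence as soon as $\limsup_nq_n\le M(\lambda)$. Fix real numbers $K_n$ strictly decreasing to $M(\lambda)$.

(a) If $k(\lambda)=+\infty$, we can pick for each $n$ a term of some test sequence which lies in $P_{1/n}(\lambda)$, has quotient at most $K_n$, and has minimum of $\beta$ greater than $n$. These terms form a test sequence violating (T₁). If the second assertion fails, its failure for $K=K_n$ and $\delta=1/n$ gives a test sequence showing that $k(\lambda)\ge k$.

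(b) Failure for every $\delta=1/n$ gives a bounded sequence with $f(x_n,\lambda_n)\le c_\lambda+1/n$ and $f(x_n,\lambda)>c_\lambda+\theta$. Then $q_n\to-\infty$, so this is a test sequence violating (T₂).

(c) Failure for $R=L=n$ and $\delta=1/n$ gives a test sequence with $\|x_n\|\ge n$ and $q_n<-n$. The argument under (T₃′) is the same, without the condition on $\|x_n\|$. $\square$

**Proposition 3.3.** *Suppose that $f_\lambda$ has no bounded Palais–Smale sequence at level $c_\lambda$. Then for each $R>0$ there is $\theta>0$ such that no $\gamma\in\Gamma$ satisfies both*
$$\sup_Qf_\lambda\circ\gamma\le c_\lambda+\theta\qquad\text{and}\qquad\sup\{f_\lambda(\gamma(t)):\|\gamma(t)\|>R\}<c_\lambda.\tag{6}$$

**Proof.** There is $\sigma>0$ such that $|df_\lambda|(x)>\sigma$ whenever $\|x\|\le R+2$ and $|f_\lambda(x)-c_\lambda|\le\sigma$. Put $\theta=\sigma/2$ and suppose that $\gamma$ satisfies (6). We may take $\gamma$ collared. Choose $c'\in[c_\lambda-\theta,c_\lambda[$ not smaller than $a_\lambda$ or the second supremum in (6). Set
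$$T=\{t:\|\gamma(t)\|\le R+1\},\qquad\tau(t)=\min\{1,\ 3-3|t|,\ (R+1-\|\gamma(t)\|)^+\},\qquad\zeta=c'+\sigma\tau.$$
Where $\tau=1$ we have $\zeta\ge c_\lambda+\theta$. Where $\tau<1$ we have $f_\lambda\circ\gamma\le c'$. Hence $f_\lambda\circ\gamma\le\zeta$, and Lemma 2.2 gives $\eta$ with $f_\lambda\circ\eta\le c'$ on all of $Q$. As $\tau=0$ on $\partial Q$, the map $\eta$ belongs to $\Gamma$. This contradicts $c'<c_\lambda$. $\square$

When the gauge is the norm, the scheme of Jeanjean and Toland [4] now gives a result at each individual parameter.

**Theorem 3.4.** *Assume (H) and (G). Let $\lambda\in D$ satisfy (T₂), and (T₁) with $\beta(x,\nu)=\|x\|$. Then $f_\lambda$ has a bounded Palais–Smale sequence at level $c_\lambda$.*

**Proof.** Suppose not. Fix $R>\max\{k(\lambda),0\}$ and take $\theta$ from Proposition 3.3. Take $K$ and a common $\delta$ from Proposition 3.2(a), with $k=R$, and from Proposition 3.2(b). Fix $K'\in\,]M(\lambda),K[$. There is $\mu\in\Lambda\cap\,]\lambda-\delta,\lambda[$ such that
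$$c_\mu<\ell:=c_\lambda+K'(\lambda-\mu)\le c_\lambda+\delta.$$
Choose $\gamma\in\Gamma$ with $f_\mu\circ\gamma\le\ell$. If $\|\gamma(t)\|\le R$, then $f_\lambda(\gamma(t))\le c_\lambda+\theta$. Otherwise
$$f_\lambda(\gamma(t))\le c_\lambda-\min\{\delta,(K-K')(\lambda-\mu)\}.$$
Thus (6) holds, a contradiction. $\square$

For a general gauge we need to carry a path from one parameter to another. Consider an arbitrary set $E\subseteq\Lambda$, real numbers $b,k,K,L,R$ with $L>|K|$, and positive numbers $\alpha,\delta,\sigma$. Suppose that every $\nu\in E$ has the following properties.

(e₁) $a_\nu\le b-4\delta$.

(e₂) $|df_\nu|(x)>\sigma$ whenever $|f_\nu(x)-b|\le4\delta$ and $\beta(x,\nu)\le k+3\alpha$.

(e₃) If $\mu\in\Lambda\cap\,]\nu-\delta,\nu[$, $\|x\|\ge R$ and $f_\mu(x)\le b+4\delta$, then
$$f_\nu(x)\le\max\{b-4\delta,\ f_\mu(x)+L(\nu-\mu)\}.\tag{7}$$
If moreover $\beta(x,\cdot)\ge k$ on $[\mu,\nu]$, then
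$$f_\nu(x)\le\max\{b-4\delta,\ f_\mu(x)-K(\nu-\mu)\}.\tag{8}$$

**Proposition 3.5.** *Under (e₁)–(e₃), put $V=(K+L)/\sigma$. Let $\lambda\in E$, $\mu\in\Lambda$, $h=\lambda-\mu$ and $\ell\in\mathbf R$ satisfy*
$$0<h<\delta,\qquad2Lh\le\delta,\qquad Vh\le1,\qquad|\ell-b|\le2\delta.\tag{9}$$
*Let $\gamma\in\Gamma$ be collared, with $f_\mu\circ\gamma\le\ell$. Define $T=\{t\in Q:\|\gamma(t)\|\ge R+1\}$ and*
$$\chi(t)=\min\{1,\ 3-3|t|,\ (\|\gamma(t)\|-R-1)^+\},\qquad\xi(t)=\ell-\delta\min\{1,(3|t|-1)^+\}.$$
*Then, for each $\varepsilon>0$, there are $\eta\in\Gamma$ and $S\in[0,h]$ such that $S\ge\operatorname{meas}(\overline E\cap[\mu,\lambda])-\varepsilon$ and*
$$d(\eta(t),\gamma(t))\le\chi(t)\ \text{ on }Q,\qquad f_\lambda\circ\eta\le\xi+Lh-(K+L)S\chi\ \text{ on }T.\tag{10}$$

**Proof.** For $\nu\in[\mu,\lambda]$ and $S\in[0,h]$ put
$$\zeta_{\nu,S}=\xi+L(\nu-\mu)-(K+L)S\chi.$$
Since $0<K+L<2L$, (9) gives
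$$b-4\delta\le\zeta_{\nu,S}\le b+4\delta.\tag{11}$$
Call $(\nu,\eta,S)$ a *state* if $\nu\in E\cap\,]\mu,\lambda]$, $\eta\in C(Q,X)$, $0\le S\le\nu-\mu$, and
$$d(\eta(t),\gamma(t))\le VS\chi(t)\ \text{ on }Q,\qquad f_\nu\circ\eta\le\zeta_{\nu,S}\ \text{ on }T.$$
The first inequality implies that $\eta\in\Gamma$ and that $\|\eta(t)\|\ge R$ on $T$. We must find a state with $\nu=\lambda$ and $S$ as large as claimed.

*Step 1. Moving the parameter only.* For each $\nu\in E\cap\,]\mu,\lambda]$, the triple $(\nu,\gamma,0)$ is a state. Indeed, use (7) for $|t|\le1/3$ and (e₁) for $|t|>1/3$, together with (11). Likewise, if $(\nu,\eta,S)$ is a state and $\nu'\in E\cap\,]\nu,\lambda]$, then $(\nu',\eta,S)$ is a state by (7) and (11).

*Step 2. Moving both the path and the parameter.* Given a state $(\nu,\eta,S)$, let $r(\nu,\eta)$ be the supremum of the numbers $r\in\,]0,1]$ such that, for $t\in Q$ and $(x,\nu')\in X\times\Lambda$,
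$$d(x,\eta(t))\le Vr,\quad|\nu'-\nu|\le r\quad\Longrightarrow\quad|\beta(x,\nu')-\beta(\eta(t),\nu)|\le\alpha.\tag{12}$$
It is positive because $\beta$ is continuous and $\eta(Q)$ is compact. We claim that if $\nu'\in E\cap[\nu,\lambda]$ and $s:=\nu'-\nu<r(\nu,\eta)$, then there is a state $(\nu',\eta',S+s)$ with $d_\infty(\eta',\eta)\le Vs$.

We may assume $s>0$. Set
$$\kappa(t)=\min\Big\{1,\frac{(k+2\alpha-\beta(\eta(t),\nu))^+}{\alpha}\Big\},\qquad\tau=Vs\chi\kappa,\qquad T'=\{t\in T:\beta(\eta(t),\nu)\le k+2\alpha\}.$$
The function $\tau$ vanishes outside the closed set $T'$. If $t\in T'$ and $d(x,\eta(t))\le\tau(t)$, then $\beta(x,\nu)\le k+3\alpha$ by (12). Also $\zeta_{\nu,S}-\sigma\tau\ge\zeta_{\nu,S+s}$. By (11) and (e₂), Lemma 2.2 therefore applies to $f_\nu$, $\eta$, $\zeta_{\nu,S}$, $\tau$ and $T'$. It gives $\eta'$ with $d(\eta'(t),\eta(t))\le\tau(t)$ on $Q$ and
$$f_\nu\circ\eta'\le\zeta_{\nu,S}-(K+L)s\chi\kappa\quad\text{on }T.\tag{13}$$
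On $T\setminus T'$ this inequality holds because $\kappa=0$ and $\eta'=\eta$ there. Moreover $d(\eta'(t),\gamma(t))\le V(S+s)\chi(t)$, so $\|\eta'(t)\|\ge R$ on $T$.

Let $t\in T$. If $\kappa(t)=1$, then (7), (11) and (13) give
$$f_{\nu'}(\eta'(t))\le\zeta_{\nu,S}(t)-(K+L)s\chi(t)+Ls=\zeta_{\nu',S+s}(t).$$
If $\kappa(t)<1$, then $\beta(\eta(t),\nu)>k+\alpha$, so $\beta(\eta'(t),\cdot)\ge k$ on $[\nu,\nu']$ by (12). Since $-Ks\le Ls-(K+L)s\chi(t)$, we obtain from (8), (11) and (13) that
$$f_{\nu'}(\eta'(t))\le\max\{b-4\delta,\ \zeta_{\nu,S}(t)-Ks\}\le\zeta_{\nu',S+s}(t).$$
This proves the claim.

*Step 3. Finitely many moves reach $\lambda$.* Write $\omega(\nu)=\operatorname{meas}(\overline E\cap[\mu,\nu])$. Choose $\nu_0\in E\cap\,]\mu,\lambda]$ so close to the infimum of this set that $\omega(\nu_0)\le\varepsilon/2$, and start from the state $(\nu_0,\gamma,0)$. Suppose that we have a state $(\nu_j,\eta_j,S_j)$ with
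$$S_j\ge\omega(\nu_j)-\varepsilon(1-2^{-j-1}).\tag{14}$$
Put $p_j=\nu_j+r(\nu_j,\eta_j)/2$. If $\lambda\le p_j$, Step 2 with $\nu'=\lambda$ gives the desired state.

Otherwise, choose $\nu'\in E\cap[\nu_j,p_j]$ close to the supremum of this set, and $\nu_{j+1}\in E\cap\,]p_j,\lambda]$ close to the infimum of that one. No point of $\overline E$ lies strictly between this supremum and this infimum. We can thus arrange that
$$\omega(\nu_{j+1})-\omega(\nu')\le\varepsilon2^{-j-2}.$$
Apply Step 2 from $\nu_j$ to $\nu'$, and then Step 1 from $\nu'$ to $\nu_{j+1}$. The new state has $S_{j+1}=S_j+\nu'-\nu_j$, so it satisfies (14) with $j+1$ in place of $j$. Furthermore,
$$r(\nu_j,\eta_j)<2(\nu_{j+1}-\nu_j),\qquad d_\infty(\eta_{j+1},\eta_j)\le V(\nu_{j+1}-\nu_j).$$

Suppose that the process never stops. Then $\nu_j\to\nu_\infty\in[\mu,\lambda]$, $r(\nu_j,\eta_j)\to0$, and by completeness $\eta_j$ converges uniformly to some $\eta_\infty\in C(Q,X)$. By compactness there is $\rho>0$ such that
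$$|\beta(x,\nu)-\beta(\eta_\infty(t),\nu_\infty)|\le\alpha/2$$
whenever $t\in Q$ and $(x,\nu)$ is within distance $\rho$ of $(\eta_\infty(t),\nu_\infty)$. Hence $r(\nu_j,\eta_j)\ge\min\{1,\rho/(2V+2)\}$ for large $j$, a contradiction. $\square$

We come to the main result. Below, "almost every" means outside a Lebesgue null set; the sets of parameters involved need not be measurable.

**Theorem 3.6.** *Assume (H) and (G), and let $\beta:X\times\Lambda\to\mathbf R$ be continuous.*

(j₁) *For almost every $\lambda\in D$ satisfying (T₁)–(T₃), the function $f_\lambda$ has a Palais–Smale sequence $\{x_n\}$ at level $c_\lambda$ which is bounded or satisfies*
$$\limsup_{n\to\infty}\beta(x_n,\lambda)\le k(\lambda)<+\infty.\tag{15}$$

(j₂) *For almost every $\lambda\in D$ satisfying (T₁) and (T₃′), there is a Palais–Smale sequence of $f_\lambda$ at level $c_\lambda$ satisfying (15).*

*In particular, $f_\lambda$ has a bounded Palais–Smale sequence at level $c_\lambda$ for almost every $\lambda\in D$ satisfying (T₁)–(T₃) and*

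**(T₄)** *every Palais–Smale sequence of $f_\lambda$ at level $c_\lambda$ along which $\beta(\cdot,\lambda)$ is bounded above has a bounded subsequence.*

**Proof.** We first prove (j₁). Let $\Lambda_*$ be the set of $\lambda\in D$ that satisfy (T₁)–(T₃) but not the conclusion, and fix $\lambda\in\Lambda_*$.

No Palais–Smale sequence at level $c_\lambda$ satisfies (15). Hence there are $k^*>k(\lambda)$ and a rational $\sigma>0$ such that
$$|df_\lambda|(x)>\sigma\quad\text{whenever}\quad|f_\lambda(x)-c_\lambda|\le\sigma\ \text{ and }\ \beta(x,\lambda)\le k^*.$$
Choose rationals $k>k(\lambda)$ and $\alpha>0$ with $k+3\alpha\le k^*$. Proposition 3.2(a) and (c) provide $K,L,R$ and a common width $\delta_1>0$. Decreasing $K$ slightly and increasing $L$ and $R$, we may assume that these three numbers are rational, with $K>M(\lambda)$ and $L>|K|$. Finally, choose rationals $\delta>0$ and $b$ with
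$$5\delta\le\min\{\sigma,\delta_1,c_\lambda-a_\lambda\},\qquad|b-c_\lambda|\le\delta.$$
Then (e₁)–(e₃) hold for $\nu=\lambda$.

It follows that $\Lambda_*$ is a countable union of sets $E$, on each of which the numbers $b,k,K,L,R,\alpha,\delta,\sigma$ are constant. By the Lebesgue density theorem, applied to the closed set $\overline E$, it is enough to show that no point of $E$ is a density point of $\overline E$.

Suppose that $\lambda\in E$ is such a point. Fix $K'$ with $\max\{M(\lambda),-L\}<K'<K$. Take $\theta$ from Proposition 3.3, applied with radius $R+3$. There are $\mu<\lambda$, arbitrarily close to $\lambda$, such that
$$c_\mu<\ell:=c_\lambda+K'h,\qquad h=\lambda-\mu.$$
We take $h$ so small that (9) holds, that $2Lh\le\theta$, that
$$(K+L)\operatorname{meas}(\overline E\cap[\mu,\lambda])>(K'+L)h,$$
and, by Proposition 3.2(b), that
$$\|x\|\le R+1,\quad f_\mu(x)\le\ell\quad\Longrightarrow\quad f_\lambda(x)\le c_\lambda+\theta.\tag{16}$$
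Choose a collared $\gamma\in\Gamma$ with $f_\mu\circ\gamma\le\ell$. Proposition 3.5, with $\varepsilon$ small, gives $\eta\in\Gamma$ and $S$ satisfying (10) and $(K+L)S>(K'+L)h$.

If $\|\gamma(t)\|\ge R+2$, then either $|t|\le2/3$ and $\chi(t)=1$, or $|t|>2/3$ and $\xi(t)=\ell-\delta$. Since $(K'+L)h<2Lh\le\delta$, in both cases
$$f_\lambda(\eta(t))\le c_\lambda+(K'+L)h-\min\{(K+L)S,\ \delta\}<c_\lambda.\tag{17}$$
By (10), this applies to every $t$ with $\|\eta(t)\|>R+3$. On the whole of $T$ we have $f_\lambda\circ\eta\le c_\lambda+2Lh\le c_\lambda+\theta$. Outside $T$ we have $\eta=\gamma$, so $f_\lambda\circ\eta\le c_\lambda+\theta$ there by (16). This contradicts Proposition 3.3 and proves (j₁).

For (j₂), let $\Lambda_*$ be the set of $\lambda\in D$ satisfying (T₁) and (T₃′) for which no Palais–Smale sequence at level $c_\lambda$ satisfies (15). By Proposition 3.2(c), the same decomposition can be made with $R=-2$. We repeat the argument without introducing $\theta$ or (16). Now (17) holds for every $t\in Q$, contrary to the definition of $c_\lambda$.

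The last assertion follows from (j₁). $\square$

**Corollary 3.7.** *Assume (H) and (G). Let $\beta\ge0$ be continuous, and suppose that*
$$f(x,\lambda)\le f(x,\mu)-\int_\mu^\lambda\beta(x,\nu)\,d\nu\qquad\forall x\in X,\ \forall\mu<\lambda\text{ in }\Lambda.$$
*Then, for almost every $\lambda\in\Lambda$, the function $f_\lambda$ has a Palais–Smale sequence at level $c_\lambda$ with*
$$\limsup_{n\to\infty}\beta(x_n,\lambda)\le-\frac{dc_\lambda}{d\lambda}.$$

**Proof.** The function $\lambda\mapsto c_\lambda$ is non-increasing, so $M(\lambda)=-dc_\lambda/d\lambda<+\infty$ almost everywhere. Every test sequence satisfies $q_n\ge\min_{[\lambda_n,\lambda]}\beta(x_n,\cdot)\ge0$. Thus (T₁) and (T₃′) hold, and $k(\lambda)\le M(\lambda)$. Apply (j₂). $\square$

The bound is attained when $f(x,\lambda)=A(x)-\lambda$ and $\beta\equiv1$.

**Remark 3.1.** Hypothesis (i₂) of [7] implies (T₁) for the norm, as well as (T₂); to see this, pass to subsequences with $\lambda_n$ increasing. Hence Theorem 3.4 and Lemma 2.1 contain [7, Theorem 3.3] and, for $m=0$, [7, Theorem 4.3]. Reflexivity and the interiority conditions (i₃), (i₃′) of that paper are not needed, and $\psi$ may depend on $\lambda$. The existence of bounded Palais–Smale sequences in [3,4,8] is also included. We do not address the symmetry conclusions of [8], the equivariant levels of [9], or the Morse-type information of [11].

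**Remark 3.2.** On a Banach space, let $f(x,\lambda)=\Psi(x)/\lambda-\Phi(x)$ for $\lambda>0$, with $\Psi\ge0$ convex, proper and lower semicontinuous, and $\Phi$ locally Lipschitz. Assume (G). Along a test sequence,
$$q_n=\frac{\Psi(x_n)}{\lambda\lambda_n}\ge0,\qquad\Phi(x_n)=\lambda_nq_n-f(x_n,\lambda).$$
So (j₂) applies with $\beta=\Phi$ and $k(\lambda)\le\lambda M(\lambda)-c_\lambda$. For almost every $\lambda$ we obtain a Palais–Smale sequence at level $c_\lambda$ with $\limsup_n\Psi(x_n)\le-\lambda^2\,dc_\lambda/d\lambda$. When $\Psi$ is coercive and $\Phi\in C^1$, this gives the mountain pass case of the monotonicity trick in [9], after the change $\lambda\mapsto1/\lambda$.

In the first example, the gauge controls the norm on Palais–Smale sequences but need not control it on test sequences.

**Example 3.1.** Let $\Omega\subset\mathbf R^N$, $N\ge3$, be a bounded domain, and let $X=H_0^1(\Omega)$ with $\|u\|=\|\nabla u\|_2$. Let $2<p,r<2N/(N-2)$. Let $g:\Omega\times\mathbf R\to\mathbf R$ be a Borel function with $0\le g(y,s)s\le C|s|^r$, and let $\psi$ be the indicator function of $\{u\ge0\}$. For $\lambda>0$ put
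$$B(u)=\int_\Omega\int_0^{u(y)}g(y,s)\,ds\,dy,\qquad f(u,\lambda)=\tfrac12\|u\|^2-\tfrac1p\|u\|_p^p-\lambda B(u)+\psi(u).$$
The functional $B\ge0$ is locally Lipschitz. By the Sobolev inequality, (G) holds for paths from $0$ to a fixed $v\ge0$ with $\frac12\|v\|^2<\frac1p\|v\|_p^p$. For almost every $\lambda$, Corollary 3.7 gives a Palais–Smale sequence $\{u_n\}$ at level $c_\lambda$ with $B(u_n)$ bounded.

We have $B(w+tw)\ge B(w)$ for $t\ge0$, and $B(w+tu)-B(w+tw)=O(t\|w-u\|)$ locally. Thus $(-B)^0(u;u)\le0$. Inequality (2), tested with $2u_n$, yields $\|u_n\|_p^p\le\|u_n\|^2+o(1)\|u_n\|$. Therefore
$$\big(\tfrac12-\tfrac1p\big)\|u_n\|^2\le f(u_n,\lambda)+\lambda B(u_n)+o(1)\|u_n\|,$$
and $\{u_n\}$ is bounded.

Suppose now that $g$ vanishes on $\Omega'\times\mathbf R$ for a nonempty open set $\Omega'\subset\Omega$. Take $w_n\ge0$ supported in $\Omega'$, with $\|w_n\|=1$ and $\|w_n\|_p\to0$. For large $n$, let $t_n$ be the largest root of $f(tw_n,\lambda)=c_\lambda$. Then $t_n\to+\infty$, while $f(t_nw_n,\cdot)$ is constant. Since $M(\lambda)\ge0$, there are unbounded test sequences at every $\lambda\in D$. So the boundedness hypotheses of [4,7,8] fail for this family.

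An example of Brezis and Nirenberg reported in [3] shows that exceptional parameters can occur. Under (H₀), they may include any null set, and hence may form a residual set.

**Example 3.2.** Let $\Lambda=\,]0,1[$ and let $Z\subset\Lambda$ be null. Choose open sets $U_j\supseteq Z$ with $\operatorname{meas}U_j\le2^{-j}$, and put
$$F(p)=\int_{-1}^p\Big(1+\sum_{j\ge1}\mathbf 1_{U_j}\Big),\qquad P=F^{-1},\qquad b=F(2).$$
The function $P:\mathbf R\to\mathbf R$ is increasing and $1$-Lipschitz. On $\mathbf R^2$, let $\psi$ be the indicator function of $C=[0,b]\times[0,+\infty[$, and let
$$f_\lambda=\Phi_\lambda+\psi,\qquad\Phi_\lambda(s,y)=-s+y(P(s)-\lambda).$$

Consider paths from $(b,0)$ to $(0,b)$, so that $a_\lambda=-b$. Each of them meets the line $s=s_\lambda:=F(\lambda)$, on which $f_\lambda\ge-s_\lambda>-b$. The polygonal paths through $(b,0)$, $(s_\lambda,0)$, $(s_\lambda,Y)$, $(0,Y)$, $(0,b)$, with $Y\to+\infty$, show that $c_\lambda=-s_\lambda$. Along test sequences $q_n=y_n$, so Theorem 3.4 applies at every $\lambda\in D$.

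Let $\lambda\in Z$ and suppose that there is a bounded Palais–Smale sequence at level $c_\lambda$. By (2) and the upper semicontinuity of $\Phi_\lambda^0$, a limit point $x=(s,y)\in C$ satisfies $\Phi_\lambda(x)=-s_\lambda$ and $\Phi_\lambda^0(x;v-x)\ge0$ for all $v\in C$. If $y>0$, vertical variations give $s=s_\lambda$. If $y=0$, the level gives the same conclusion. But for each $j$, the function $P$ has Lipschitz constant at most $1/j$ near $s_\lambda$. Hence $\Phi^0_\lambda(x;(1,0))=-1$, a contradiction.

Finally, (T₃) cannot be omitted from Theorem 3.6, even for smooth families that are affine in $\lambda$.

**Example 3.3.** Let $C\subset\Lambda=\,]0,1[$ be compact, nowhere dense and of positive measure. It can be covered by finitely many arbitrarily short open intervals with disjoint closures. So, for each $j\ge1$, there are $\varepsilon_j>0$ and $g_j\in C^\infty(\mathbf R)$ such that $0<g_j\le1/j$, and $g_j'=-j$ on the $\varepsilon_j$-neighborhood of $C$.

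Let $\{\phi_j\}$ be a smooth partition of unity on $\mathbf R$, with $\operatorname{supp}\phi_1\subset\,]-\infty,2[$ and $\operatorname{supp}\phi_j\subset\,]j-1,j+1[$ for $j\ge2$. Let $w\ge1$ be smooth, with $w\ge1/\varepsilon_j$ on $\operatorname{supp}\phi_j$. For $x=(s,y,z)\in\mathbf R^3$ put
$$B(x)=w(z)y,\qquad f(x,\lambda)=\sum_j\phi_j(z)g_j(s)+(s-\lambda)B(x).$$

Consider paths from $(2,-1,0)$ to $(-1,1,0)$. The function $f_\lambda$ is negative at both endpoints and positive on the plane $s=\lambda$. On the polygonal path with intermediate vertices $(2,-1,j)$, $(2,0,j)$, $(-1,0,j)$, $(-1,1,j)$, it is at most $1/j$. Hence $c_\lambda\equiv0$ and $D=\Lambda$. Since $q_n=B(x_n)$, conditions (T₁), with $\beta=B$, and (T₂) hold everywhere.

Let $\lambda\in C$ and let $\{x_n\}$ be a Palais–Smale sequence at level $0$. The derivative in $y$ gives $w(z_n)(s_n-\lambda)\to0$. The derivative in $s$ then gives
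$$B(x_n)=\sum_jj\,\phi_j(z_n)+o(1).$$
If $z_n$ were bounded above along a subsequence, only finitely many $g_j$ would be involved, and $f(x_n,\lambda)$ would have a positive lower limit along it. Therefore $z_n\to+\infty$ and $B(x_n)\to+\infty$. Both alternatives in (j₁) thus fail on the whole of $C$.

## 4. Main result for functionals bounded below

Assume now that $c_\lambda=\inf_Xf_\lambda$ is finite for every $\lambda\in\Lambda$. Under (H), the results of Section 3 apply with $m=0$. Here we show that a slightly stronger form of (T₁) makes (T₂), (T₃) and the continuity of the gauge unnecessary.

Let $\beta:X\to\mathbf R$ be any function. With $q_n$ as in (5), consider the following condition at $\lambda$.

**(T₁′)** If $\lambda_n\to\lambda^-$, $\limsup_nf(x_n,\lambda_n)\le c_\lambda$ and $\limsup_nq_n<+\infty$, then $\beta(x_n)$ is bounded above.

**Theorem 4.1.** *For almost every $\lambda$ satisfying (T₁′), the function $\beta$ is bounded above along every minimizing sequence of $f_\lambda$. If $\beta(x)=\|x\|$ and each $f_\lambda$ is lower semicontinuous, then $f_\lambda$ has a bounded Palais–Smale sequence at level $c_\lambda$ for almost every such $\lambda$.*

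**Proof.** Let $\Lambda_*$ be the set of $\lambda$ satisfying (T₁′) for which $\beta\to+\infty$ along some minimizing sequence of $f_\lambda$. Fix an integer $K\ge0$. For each $\lambda\in\Lambda_*$ there is an integer $j\ge1$ such that
$$\lambda-\tfrac1j<\mu<\lambda,\quad f_\mu(x)\le c_\lambda+\tfrac1j,\quad\beta(x)\ge j\quad\Longrightarrow\quad f_\lambda(x)\le f_\mu(x)-K(\lambda-\mu).\tag{18}$$
Otherwise (T₁′) would fail. Partition $\Lambda_*$ into countably many sets $E_{K,i}$, on each of which $j$ is constant and both $\lambda$ and $c_\lambda$ have oscillation less than $1/j$.

Let $\mu<\lambda$ belong to the same $E_{K,i}$. Apply (18) to a minimizing sequence of $f_\mu$ along which $\beta\to+\infty$. This gives
$$c_\lambda\le c_\mu-K(\lambda-\mu).\tag{19}$$

Fix $E=E_{0,i_0}$. By (19), the bounded function $c|_E$ extends to a non-increasing function $\hat c:\mathbf R\to\mathbf R$. Remove from $E$ the countably many points that are isolated in one of the sets $E\cap E_{K,i}$. At each remaining point, and for every $K$, (19) provides difference quotients of $\hat c$ not exceeding $-K$ with arbitrarily small increments. So $\hat c$ has no finite derivative there. By Lebesgue's theorem on monotone functions, $E$ is null. Hence $\Lambda_*$ is null.

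For the last assertion, Ekeland's principle gives a minimizing sequence with $f_\lambda(x)\ge f_\lambda(x_n)-d(x,x_n)/n$ for all $x\in X$. By (1), $|df_\lambda|(x_n)\le1/n$. This sequence is bounded by the first assertion. $\square$

**Remark 4.1.** For $\beta(x)=\|x\|$, condition (T₁′) follows from the boundedness part of the Jeanjean–Toland hypothesis alone. Under (T₁′), the semicontinuity requirement in $\lambda$ made in [7, Theorem 4.3] is therefore not needed for a conclusion valid almost everywhere.
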